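# Depthwise Learning-Rate Laws under Arbitrary Weight Sharing: How Far the −3/2 Law Extends

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu et al. (2026) propose that the maximal-update learning rate of a non-recurrent network scales with depth as $L^{-3/2}$. We determine how far the non-recurrence hypothesis can be relaxed. We encode a pattern of weight sharing as a word and compute the infinite-width update budget of a ReLU network exactly for every word. Under SGD, the law holds whenever no block of layers is repeated many times in a row. Two matrices suffice to recover it, including its leading constant. Loops produce every exponent between $-3/2$ and $-2$, and nothing outside this range occurs. Under Muon, sharing acts in the opposite direction: looped networks keep the exponent $-3/2$, and two matrices in Thue–Morse order attain the extreme exponent $-1$. We extend the SGD classification to CNNs with mini-batches and derive its counterpart for depth-scaled residual networks.

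## 1 Introduction

Learning-rate sweeps are expensive, so one would like to tune a small model and rescale the result. Maximal Update Parametrization ($\mu$P) supplies the rescaling for width (Yang et al., 2021). For depth, Jelassi et al. (2023) obtained the rule $L^{-3/2}$ in ReLU MLPs. Wu et al. (2026) proposed the same rule for CNNs, ResNets, and Transformers, using an arithmetic-mean (AM-$\mu$P) budget on one-step representation changes.

Their framework is restricted to non-recurrent networks, and its derivations use fresh weights at each depth. Many models reuse weights. Some loop one block (Dehghani et al., 2019; Lan et al., 2020), while others cycle through several layers or repeat each layer in place (Takase and Kiyono, 2021). We ask which of these patterns preserve the law, and how badly the others can violate it.

The answer depends on the order in which matrices are reused. Let $\eta_0\sim\sqrt6\,L^{-3/2}$ be the AM-$\mu$P learning rate of a plain ReLU network without sharing. Suppose that no matrix is used more than $m$ times, and that no block is repeated more than $e$ times consecutively, counting partial repeats. We prove

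$$
\frac{\eta_0}{2\sqrt e}\;\le\;\eta^\star_{\rm SGD}\;\le\;\eta_0\;\le\;\eta^\star_{\rm Muon}\;\le\;\sqrt m\,\eta_0 .
\tag{1}
$$

The inner bounds are attained, and the outer bounds are attained up to absolute constants.

**Main contributions.**

- We give an exact formula for the update budget of every sharing pattern, for SGD and for Muon.
- We give a necessary and sufficient combinatorial condition for the SGD $-3/2$ law in MLPs and CNNs.
- We construct patterns showing that the attainable exponents are exactly $[-2,-3/2]$ for SGD and $[-3/2,-1]$ for Muon. For loops we obtain a transfer rule with its exact constant.
- We derive the SGD rate of depth-scaled residual networks for every sharing pattern.

**Organization.** Sec. 2 discusses earlier work. Sec. 3 states the general results, and Sec. 4 gives the examples that make them sharp. Secs. 5 and 6 contain conclusions and limitations. All proofs are in the appendices.

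## 2 Related Works

**Maximal-update learning rates across depth.** Without sharing, the cubic growth of the update budget is due to Jelassi et al. (2023). Chizat and Netrapalli (2024) relate it to Jacobian conditioning. Bordelon, Chaudhry, and Pehlevan (2024) show in linear MLPs that the correct depth scaling requires the response terms coupling the forward and backward passes. We use the same mechanism, now with responses between different depths. Chen et al. (2024) and Zhang et al. (2026) propose rules based on the computation graph. Our plain MLPs all have the same chain graph and differ only in which weights are tied.

**Looped residual networks.** The closest work on sharing is Loop-$\mu$P (Wang et al., 2026), which scales residual branches and learning rates with the number of loops. DeepLoop (Li et al., 2026) and Loo-P (Xu et al., 2026) also study scaling in looped Transformers. These works concern periodic repetition in residual networks. We allow arbitrary patterns, and our main results concern plain networks.

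**Kernels of recurrent networks.** Alemohammad et al. (2021) compute the tangent kernel of recurrent networks. The master theorem of Yang (2020), which we use, handles reuse of a matrix and its transpose. We also use the ReLU kernel of Cho and Saul (2009) and its known depth asymptotics (Hayou et al., 2019; Huang et al., 2020). The effect studied here is invisible in the output tangent kernel at the training input, which is the same for every pattern.

**Combinatorics on words.** We use two classical properties of the Thue–Morse word: it is overlap-free (Thue, 1912) and linearly recurrent (see Durand et al., 1999). Both are stated in Appendix E.

## 3 Methods

### 3.1 Initialization and sharing conventions

**Networks indexed by words.** Let $w=w_1\cdots w_L$ be a word. Each letter $\alpha$ has its own independent matrix $W_\alpha\in\mathbb R^{n\times n}$ with i.i.d. $\mathcal N(0,1/n)$ entries. With $\phi(x)=\sqrt2\max(x,0)$, define

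$$
z^t=W_{w_t}a^{t-1},\qquad a^t=\phi(z^t),\qquad f=\tfrac1n v^\top a^L .
\tag{2}
$$

This is He initialization with the factor $\sqrt2$ placed in the activation. The vectors $z^0$ and $v$ are independent standard Gaussians. They represent a frozen stem applied to a normalized input and a frozen mean-field head. The network is non-recurrent when all letters are distinct.

**Word statistics.** A *factor* is a block of consecutive letters. A factor $x_1\cdots x_k$ has *period* $q\le k$ if $x_i=x_{i+q}$ whenever both are defined. We use three statistics.

- The *multiplicity* $m(w)$ is the largest number of occurrences of a letter.
- The *loop index* $e(w)$, also called the critical exponent, is the largest ratio $k/q$ over factors of length $k$ and period $q$.
- The *common history* $\lambda(t,s)$ is the length of the longest common suffix of $w_1\cdots w_t$ and $w_1\cdots w_s$. In particular, $\lambda(t,t)=t$.

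We write $\chi_{ts}=\mathbf 1\{w_t=w_s\}$. Constants in $O(\cdot)$ and $\Theta(\cdot)$, and positive constants denoted $c$, are absolute.

### 3.2 The arithmetic-mean criterion and its exact value

**One-step updates.** The loss is $\frac12(f-y)^2$ with $y\in\{-1,1\}$. Let $G_\alpha$ be its gradient with respect to $W_\alpha$. SGD takes $\Delta W_\alpha=-\eta G_\alpha$. The first step of Muon (Jordan et al., 2024), with exact orthogonalization, takes $\Delta W_\alpha=-\eta UV^\top$, where $G_\alpha=U\Sigma V^\top$ is the reduced singular value decomposition.

**The budget.** Following Wu et al., let $\Delta z^\ell$ be the linearized change of $z^\ell$ under this step, and set

$$
S_\ell(\eta)=\lim_{n\to\infty}\mathbb E\,\tfrac1n\|\Delta z^\ell\|^2,
\qquad
\bar S(\eta)=\frac1L\sum_{\ell=1}^L S_\ell(\eta).
$$

The learning rate $\eta^\star$ is defined by $\bar S(\eta^\star)=1$.

**Kernel notation.** For $\theta\in[0,\pi]$, let

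$$
\kappa(\cos\theta)=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi},
\qquad
\kappa'(\cos\theta)=1-\frac\theta\pi .
$$

Put $\rho_0=0$ and $\rho_k=\kappa(\rho_{k-1})$. Define $L\times L$ matrices $C$ and $\Gamma$ by

$$
C(t,t)=1,\qquad C(t,s)=\rho_{\lambda(t,s)}\ \ (t\ne s),\qquad \Gamma(t,s)=\kappa'(C(t,s)).
$$

**Proposition 1 (Exact budget).** *Let $H=C$ for SGD, and let $H$ be the positive semidefinite square root of $C$ for Muon. Define*

$$
R(t,s)=H(t,s)+\chi_{ts}\,\Gamma(t-1,s-1)\,R(t-1,s-1),
\tag{3}
$$

*where the last term is zero if $t=1$ or $s=1$. For every word, $\bar S(\eta)=\eta^2\mathcal E$, where*

$$
\mathcal E=\sum_{t,s=1}^L\omega(t,s)R(t,s)^2,
\qquad
\omega(t,s)=\frac{1+2(L-t)\Gamma(t,s)}{L}.
\tag{4}
$$

**Proof.** See Appendix A.

Thus $\eta^\star=\mathcal E^{-1/2}$. Without sharing, $H=I$ and $R(t,t)=t$ for both optimizers. This gives the reference values

$$
\mathcal E_0=\frac1L\sum_{t=1}^L(2L-2t+1)\,t^2=\frac{(L+1)(L^2+L+1)}6,
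\qquad \eta_0=\mathcal E_0^{-1/2}.
$$

### 3.3 Depthwise learning-rate scaling for SGD

**Setup.** Define the *repetition sum*

$$
\mathcal R(w)=\sum_{t,s=1}^L\frac{L-t+1}{L}\,\lambda(t,s)^2 .
$$

Its diagonal terms sum to $\Theta(L^3)$ for every word.

**Proposition 2 (LR scale for SGD).** *For every word,*

$$
\eta^\star_{\rm SGD}=\Theta\big(\mathcal R(w)^{-1/2}\big)
\qquad\text{and}\qquad
\frac{\eta_0}{2\sqrt{e(w)}}\le\eta^\star_{\rm SGD}\le\eta_0 .
$$

*Identifying two letters never increases $\eta^\star_{\rm SGD}$.*

**Proof.** See Appendix B.

Hence a family of words obeys the $-3/2$ law **if and only if** $\mathcal R(w)=O(L^3)$. In the terminology of Wu et al., its effective depth is $\mathcal R(w)^{1/3}$. A bounded loop index is sufficient, however often each matrix is used.

### 3.4 Depthwise learning-rate scaling for Muon

**Proposition 3 (LR scale for Muon).** *For every word,*

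$$
\eta_0\le\eta^\star_{\rm Muon}\le\sqrt{m(w)}\;\eta_0 .
$$

**Proof.** See Appendix B.

A Muon learning rate calibrated without sharing therefore stays within budget under every sharing pattern.

### 3.5 Depthwise learning-rate scaling for CNNs

**Setup.** Take stride one, circular padding, $N$ spatial positions, and a kernel offset set $\mathcal K$. A letter now names a whole kernel:

$$
z^t_u=|\mathcal K|^{-1/2}\sum_{\Delta\in\mathcal K}W_{w_t,\Delta}\,a^{t-1}_{u+\Delta},
\qquad
f=\frac1{nN}\sum_u v^\top a^L_u .
$$

The matrices $W_{\alpha,\Delta}$ are independent and initialized as above. The stem has i.i.d. centered Gaussian channels, with unit variance at each position and arbitrary correlations across positions and images. The loss is averaged over $B$ images with independent uniform sign labels. The budget is averaged over the positions of any one image, which may or may not belong to the batch.

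**Proposition 4 (LR scale for CNNs).** *For SGD and every word of length $L\ge2$,*

$$
\frac{c}{N}\,\mathcal R(w)\;\le\;\frac{B\,\bar S(\eta)}{\eta^2}\;\le\;2\,\mathcal R(w).
$$

**Proof.** See Appendix C.

At fixed $N$ and $B$, every SGD depth exponent found for (2) therefore holds for CNNs.

### 3.6 Depthwise learning-rate scaling for residual networks

**Setup.** Let $m_i=\sum_s\chi_{is}$ and $P_t=\sum_{i\le t}m_i$. Replace the recursion in (2) by

$$
z^t=z^{t-1}+\beta W_{w_t}a^{t-1},\qquad \beta=P_L^{-1/2}.
$$

As in Wu et al., the branch scale is part of the initialization, so SGD acts on $\beta W_\alpha$. Without sharing, $\beta=L^{-1/2}$ is their choice. For $m$ loops over $p$ layers, $\beta=1/(m\sqrt p)$ is the Loop-$\mu$P branch scale.

**Proposition 5 (LR scale for residual networks).** *For every word, the pre-activation variances lie in $[1,3]$ and*

$$
\eta^\star_{\rm SGD}=\Theta\Big(\big(\tfrac1L\textstyle\sum_{t}P_t^2\big)^{-1/2}\Big).
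$$

*If every letter occurs $m$ times, this is $\Theta(1/(mL))$ for every ordering.*

**Proof.** See Appendix D.

For $m=1$ the rate is $L^{-1}$. This value is known (Bordelon et al., 2024; Chizat and Netrapalli, 2024), and it disagrees with the rate $L^{-3/2}$ that Wu et al. state for these blocks.

## 4 Examples

The $t$-th letter of the Thue–Morse word $01101001\cdots$ is the parity of the number of ones in the binary expansion of $t-1$. In rows (a)–(c) below, $L=mp$. Define

$$
\Phi(m)=\frac m{160}+\frac5{32}+\frac1{288m}+\frac1{1440m^3}.
$$

**Proposition 6 (Extremal patterns).** *For the network (2), the rates in Table 1 hold as $L\to\infty$, uniformly in $m$ and $p$. Row (d) holds on a set of words of probability at least $1-1/L$.*

**Table 1. Maximal-update learning rates.**

| Sharing pattern | SGD | Muon |
|---|---|---|
| (a) Loop $(1\,2\cdots p)^m$ | $\sim\Phi(m)^{-1/2}L^{-3/2}$ | $\sim(m/\Phi(m))^{1/2}L^{-3/2}$ |
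| (a) with $p=1$: one matrix | $\sim\sqrt{160}\,L^{-2}$ | $\sim\sqrt{160}\,L^{-3/2}$ |
| (b) $p$ Thue–Morse prefixes of length $m$, on disjoint alphabets | $\Theta(L^{-3/2})$ | $\Theta(\sqrt m\,L^{-3/2})$ |
| (b) with $p=1$: two matrices | $\Theta(L^{-3/2})$ | $\Theta(L^{-1})$ |
| (c) In-place repetition $1^m2^m\cdots p^m$ | $\Theta((L^3+Lm^3)^{-1/2})$ | $\Theta((L^3/m+Lm^2)^{-1/2})$ |
| (d) Two matrices in uniformly random order | $\sim\sqrt6\,L^{-3/2}$ | $\Theta(L^{-3/2}\log L)$ |

**Proof.** See Appendix E.

**Sharpness.** Row (a) has loop index $m$ and attains the left end of (1) up to a constant. Row (b) does the same for the right end. Since $e(w),m(w)\le L$, (1) confines the exponents to $[-2,-3/2]$ for SGD and $[-3/2,-1]$ for Muon. Taking $m=\Theta(L^a)$ with $0\le a\le1$ in these two rows fills both intervals.

**Order matters.** Rows (a) and (c) use the same matrices equally often. Under SGD, cycling preserves the $-3/2$ law exactly when $m=O(1)$. Repeating in place preserves it exactly when $m=O(L^{2/3})$.

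**Muon is not a rescaling of SGD.** The Thue–Morse word and a random binary word each use both matrices about $L/2$ times, and their SGD rates have the same order. Their Muon rates differ by a factor of order $\sqrt L/\log L$.

## 5 Conclusion

For plain ReLU networks under SGD, non-recurrence can be weakened to $\mathcal R(w)=O(L^3)$ and no further. For looped networks, the large-depth transfer rule from a reference depth $L_0$ and loop count $m_0$ is

$$
\eta(L,m)=\eta(L_0,m_0)\Big(\frac L{L_0}\Big)^{-3/2}\Big(\frac{\Phi(m_0)}{\Phi(m)}\Big)^{1/2}.
$$

Because $\Phi(m)\approx(m+25)/160$, the crossover from exponent $-3/2$ to $-2$ occurs near 25 loops. For Muon, replace $\Phi(m)$ by $\Phi(m)/m$, which stays between $1/160$ and $1/6$.

## 6 Limitations and Future Work

**Training dynamics and width.** We study the linearized first step, as Wu et al. do. We report no experiments and make no claim about loss-optimal rates over a full run. Width tends to infinity before depth. Finite-width effects can set in early under sharing, as Seleznova (2026) shows for linear recurrences.

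**Other architectures and optimizers.** The Muon results assume one example and exact orthogonalization. The CNN bounds leave a factor depending on $N$. Adam and weight-shared Transformers are not covered.

## References

- Alemohammad, Wang, Balestriero, Baraniuk (2021). The recurrent neural tangent kernel. ICLR.
- Bordelon, Chaudhry, Pehlevan (2024). Infinite limits of multi-head transformer dynamics. arXiv:2405.15712.
- Bordelon, Noci, Li, Hanin, Pehlevan (2024). Depthwise hyperparameter transfer in residual networks. ICLR.
- Chen, Wu, Wang, Hanin (2024). Principled architecture-aware scaling of hyperparameters. ICLR.
- Chizat, Netrapalli (2024). The feature speed formula. NeurIPS.
- Cho, Saul (2009). Kernel methods for deep learning. NeurIPS.
- Dehghani et al. (2019). Universal Transformers. ICLR.
- Durand, Host, Skau (1999). Substitutional dynamical systems, Bratteli diagrams and dimension groups. Ergodic Theory Dynam. Systems 19.
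- Hayou, Doucet, Rousseau (2019). On the impact of the activation function on deep neural networks training. ICML.
- Huang, Wang, Tao, Zhao (2020). Why do deep residual networks generalize better than deep feedforward networks? NeurIPS.
- Jelassi, Hanin, Ji, Reddi, Bhojanapalli, Kumar (2023). Depth dependence of μP learning rates in ReLU MLPs. arXiv:2305.07810.
- Jordan et al. (2024). Muon: An optimizer for hidden layers in neural networks.
- Lan et al. (2020). ALBERT. ICLR.
- Li, Zhang, Guo, Gu, Wang (2026). DeepLoop: Depth scaling for looped Transformers. arXiv:2607.13491.
- Seleznova (2026). How long does infinite width last? arXiv:2605.05113.
- Takase, Kiyono (2021). Lessons on parameter sharing across layers in Transformers. arXiv:2104.06022.
- Thue (1912). Über die gegenseitige Lage gleicher Teile gewisser Zeichenreihen.
- Wang et al. (2026). Loop-μP: Residual scaling and hyperparameter transfer in looped Transformers. arXiv:2606.18524.
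- Wu, Zhang, Ma, Bian, Zhang, Chen, Lin (2026). Hyperparameter transfer laws for non-recurrent multi-path neural networks. arXiv:2602.07494.
- Xu, Luo, Jiang, Ge, Cai (2026). Loo-P beyond language. arXiv:2611.36567.
- Yang (2020). Tensor Programs III: Neural matrix laws. arXiv:2009.10685.
- Yang et al. (2021). Tuning large neural networks via zero-shot hyperparameter transfer. NeurIPS.
- Zhang, Wu, Che, Chen, Lin, Zhang (2026). A unified merge calculus for learning-rate scaling on neural computation graphs. arXiv:2612.11518.

## Appendix A. Proof of the Exact Budget

### A.1 The infinite-width rules

We use the NETSOR$\top$ master theorem of Yang (2020). Start with vectors whose coordinate tuples are i.i.d. Gaussian, and with independent matrices having i.i.d. $\mathcal N(0,1/n)$ entries. Form finitely many new vectors by applying polynomially bounded coordinatewise maps and multiplying by these matrices or their transposes.

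The theorem states that coordinate averages of polynomially bounded functions of these vectors converge almost surely to the corresponding expectations of scalar variables. We denote each scalar variable by the same symbol as its vector. They are defined as follows.

1. Coordinatewise maps act directly on the scalar variables.
2. A product becomes $Wx=\widehat{Wx}+\sum_{x'}c_{x'}x'$, summed over the earlier products $W^\top x'$. The same rule holds with $W$ and $W^\top$ exchanged.
3. The hatted variables of a given matrix are centered and jointly Gaussian, with $\mathbb E[\widehat{Wx}\,\widehat{Wx'}]=\mathbb E[xx']$. Families belonging to different matrices are independent of each other and of the initial variables. Here $W$ and $W^\top$ count as different.
4. The response coefficient is $c_{x'}=\mathbb E[\partial x/\partial\widehat{W^\top x'}]$. For nonsmooth maps it is interpreted by Gaussian integration by parts, as a coefficient in the linear regression of $x$ on these hatted variables.

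At fixed $L$, $n^{-1}\|\Delta z^\ell\|^2$ is bounded by a polynomial in the operator norms of the weights, $\|z^0\|/\sqrt n$, and $\|v\|/\sqrt n$. Every moment of these quantities is bounded uniformly in $n$. The almost sure limits below are therefore also limits of expectations.

### A.2 Forward and backward passes

The forward pass contains no transposes, so the $z^t$ are jointly Gaussian. Standard Gaussians $X,X'$ of correlation $\rho$ satisfy $\mathbb E\phi(X)\phi(X')=\kappa(\rho)$ and $\mathbb E\phi'(X)\phi'(X')=\kappa'(\rho)$. Hence every $z^t$ has variance one, and for $t,s\ge1$,

$$
\mathbb E[z^tz^s]=\chi_{ts}\,\mathbb E[a^{t-1}a^{s-1}]=\chi_{ts}\,\kappa\big(\mathbb E[z^{t-1}z^{s-1}]\big),
\qquad \mathbb E[z^tz^0]=0 .
$$

Since $\lambda(t,s)=\chi_{ts}(1+\lambda(t-1,s-1))$, this covariance is $C(t,s)$.

Let $J_k$ be the indicator matrix of the equivalence relation "$t=s$ or $\lambda(t,s)\ge k$". It is positive semidefinite. Lemma 2 below gives $\rho_k\uparrow1$ with $\rho_k<1$. With $\lambda_*=\max_{t\ne s}\lambda(t,s)$, we obtain

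$$
C=\sum_{k\ge1}(\rho_k-\rho_{k-1})J_k\succeq(1-\rho_{\lambda_*})I\succ0 .
\tag{5}
$$

Write $d^t=\phi'(z^t)$. The backward pass is

$$
g^L=v,\qquad b^s=d^sg^s,\qquad g^{s-1}=W_{w_s}^\top b^s,
$$

with coordinatewise products of vectors. By downward induction, $\mathbb E[b^s\mid z]=0$, so the response terms in $g^{s-1}$ vanish. The $g^s$ are therefore jointly Gaussian and independent of $z$, with

$$
\mathbb E[g^{t-1}g^{s-1}]=\chi_{ts}\Gamma(t,s)\,\mathbb E[g^tg^s].
$$

The variable $g^L$ is independent of all the others. Iterating this identity shows that $g^1,\dots,g^L$ are independent standard Gaussians. In particular, $\mathbb E[b^tb^s]=\mathbf 1\{t=s\}$.

### A.3 The weight update

Let $\mathsf A$ and $\mathsf B$ have columns $a^{s-1}/\sqrt n$ and $b^s/\sqrt n$, indexed by the positions with $w_s=\alpha$. Then $G_\alpha=(f-y)\mathsf B\mathsf A^\top$. By A.2, $f\to0$, $\mathsf B^\top\mathsf B\to I$, and $\mathsf A^\top\mathsf A\to C_\alpha$, the block of $C$ belonging to $\alpha$.

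For Muon, write $\mathsf B=UP$ and $\mathsf A=VQ$, where $U,V$ have orthonormal columns, $P\to I$, and $Q\to C_\alpha^{1/2}$. The orthogonal factor of $\mathsf B\mathsf A^\top$ is

$$
\mathsf B\,P^{-1}\operatorname{polar}(PQ)\,Q^{-1}\mathsf A^\top .
$$

By (5), the middle matrix converges to $C_\alpha^{-1/2}$. For both optimizers it follows that

$$
\Delta W_{w_t}a^{t-1}=y\eta\sum_sH_n(t,s)\,b^s,\qquad H_n\to H .
$$

The vectors $\delta^t=\Delta z^t/(y\eta)$ thus satisfy $\delta^0=0$ and

$$
\delta^t=W_{w_t}(d^{t-1}\delta^{t-1})+\sum_sH_n(t,s)\,b^s .
\tag{6}
$$

The solution is linear in the finitely many entries of $H_n$, with coefficient vectors of almost surely bounded normalized norm. We may therefore replace $H_n$ by $H$.

### A.4 Propagation of the update

**Lemma 1.** *Let $Q_t=\mathbb E(d^t\delta^t)^2$. In the limit,*

$$
\delta^t=\xi^t+\sum_sR(t,s)\,d^sg^s,
$$

*where $\xi^t\sim\mathcal N(0,Q_{t-1})$ is independent of $(z,g)$.*

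**Proof.** For $t=1$ this is (6), with $\xi^1=0$. Assume the claim for $t-1$, and let $\xi^t$ be the hatted part of the product in (6). Since $\mathbb E[\delta^{t-1}\mid z]=0$,

$$
\mathbb E[\xi^tz^s]=\chi_{ts}\,\mathbb E[d^{t-1}\delta^{t-1}a^{s-1}]=0 .
$$

By rule 3, $\xi^t$ is independent of $(z,g)$ and has variance $Q_{t-1}$.

The earlier products with $W_{w_t}^\top$ are the $g^{s-1}$ with $w_s=w_t$. By rule 4, the response coefficient of $b^s$ is

$$
\chi_{ts}\,\mathbb E[d^{t-1}d^{s-1}]\,R(t-1,s-1).
$$

Adding $H(t,s)$ gives (3). ∎

We have $\mathbb E(d^t)^2=1$ and $\mathbb E[(d^t)^2(d^s)^2]=2\Gamma(t,s)$. Lemma 1 and the independence of the $g^s$ give

$$
S_t/\eta^2=Q_{t-1}+\sum_sR(t,s)^2,
\qquad
Q_t=Q_{t-1}+2\sum_s\Gamma(t,s)R(t,s)^2 .
$$

Starting from $Q_0=0$ and averaging over $t$ proves Proposition 1. ∎

## Appendix B. Proofs of the Scaling Laws for SGD and Muon

Since $\frac12\le\Gamma\le1$, the weights in (4) satisfy

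$$
\frac{L-t+1}L\le\omega(t,s)\le\frac{2L-2t+1}L=\omega(t,t)\le2 .
\tag{7}
$$

### B.1 Two preliminary estimates

Put $\gamma_k=\kappa'(\rho_k)$, $r_0=0$, and $r_k=\rho_k+\gamma_{k-1}r_{k-1}$. Both lemmas below are standard, and we include their short proofs.

**Lemma 2.** *The sequences $\rho_k,\gamma_k,r_k$ are increasing. For $k\ge1$ we have $1-\rho_k=\Theta(k^{-2})$ and $ck\le r_k\le k$. Moreover, $\gamma_k\to1$ and $r_k\sim k/4$.*

**Proof.** On $[0,1)$ we have $0<\kappa'<1$, and $\kappa(1)=1$. Thus $\rho<\kappa(\rho)<1$ there, and $\rho_k\uparrow1$. Monotonicity of $\gamma_k$ follows from that of $\kappa'$. Monotonicity of $r_k$ and the bounds $0<r_k\le k$ follow by induction.

Let $\theta_k=\arccos\rho_k$. The expansion $\kappa(\cos\theta)=1-\theta^2/2+\theta^3/(3\pi)+O(\theta^4)$ gives

$$
\theta_{k+1}^{-1}=\theta_k^{-1}+(3\pi)^{-1}+O(\theta_k).
$$

Hence $\theta_k\sim3\pi/k$, which gives the estimate on $\rho_k$ and $\gamma_k=1-(3+o(1))/k$. Finally,

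$$
k^3r_k-(k-1)^3r_{k-1}=k^3\rho_k+o(k^2)\,r_{k-1}=(1+o(1))k^3 .
$$

Summing gives $r_k\sim k/4$, and hence $r_k\ge ck$. ∎

For $k\le t$, let $N_k(t)=\#\{s:\lambda(t,s)\ge k\}$. This counts the occurrences of the length-$k$ factor ending at $t$.

**Lemma 3.** *For every $t$, $\sum_s\lambda(t,s)^2\le2e(w)Lt$.*

**Proof.** Let $q$ be the least period of the length-$k$ factor ending at $t$, so that $k/e(w)\le q\le k$. Two occurrences at distance less than $q$ would give it a smaller period. Therefore

$$
N_k(t)\le1+\frac{L-k}q\le\frac Lq\le\frac{e(w)L}k .
$$

Now use $\sum_s\lambda(t,s)^2=\sum_{k\le t}(2k-1)N_k(t)$. ∎

### B.2 Proof of Proposition 2

For $H=C$, recursion (3) gives

$$
R(t,t)=t,\qquad R(t,s)=r_{\lambda(t,s)}\quad(t\ne s).
\tag{8}
$$

Lemma 2 and (7) yield $\mathcal E=\Theta(\mathcal R(w))$. The diagonal terms of (4) sum to $\mathcal E_0$, so $\mathcal E\ge\mathcal E_0$. By Lemma 3,

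$$
\mathcal E\le2e(w)\sum_t(2L-2t+1)\,t=\frac{e(w)L(L+1)(2L+1)}3\le4e(w)\mathcal E_0 .
$$

Identifying letters cannot decrease any $\lambda(t,s)$. By Lemma 2, it cannot decrease any term of (4). ∎

### B.3 Proof of Proposition 3

The last term of (3) shifts the previous row and multiplies its entries by numbers in $[0,1]$. For any matrix $H$, therefore,

$$
\|R(t,\cdot)\|_2\le\sum_{i\le t}\|H(i,\cdot)\|_2,
\qquad
R(t,t)=\sum_{i\le t}H(i,i).
\tag{9}
$$

For $H=C^{1/2}$, each row has squared norm $C(i,i)=1$. Hence $\|R(t,\cdot)\|_2\le t$, and (7) gives $\mathcal E\le\mathcal E_0$.

Each letter block of $C$ has trace at most $m(w)$. Thus $\|C\|_{\rm op}\le m(w)$ and $C^{1/2}\succeq C/\sqrt{m(w)}$. By (9), $R(t,t)\ge t/\sqrt{m(w)}$, so $\mathcal E\ge\mathcal E_0/m(w)$. ∎

## Appendix C. Proof of the Scaling Law for CNNs

The initial outputs tend to zero, and averaging over the independent labels removes cross terms between training images. The budget is therefore $B^{-2}$ times a sum of $B$ single-image budgets. It suffices to treat $B=1$.

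Let $u,u'$ range over the positions of the evaluation image and the training image, with shifts acting within each image. Define

$$
(\mathcal AM)(u,u')=|\mathcal K|^{-1}\sum_\Delta M(u+\Delta,u'+\Delta).
$$

Rule 3 gives the forward covariance matrices $C_{ts}=\chi_{ts}\mathcal A\kappa(C_{t-1,s-1})$, with $\kappa$ applied entrywise. All variances equal one. For $t\ne s$, this recursion starts from a zero matrix, so every entry of $C_{ts}$ equals $\rho_{\lambda(t,s)}$. Since $\kappa$ is nonnegative and increasing, the entries of $C_{tt}$ lie in $[\rho_{t-1},1]$.

On the training image, the backward pass is

$$
g^L_{u'}=v/N,\qquad b^s_{u'}=d^s_{u'}g^s_{u'},\qquad
g^{s-1}_{u'}=|\mathcal K|^{-1/2}\sum_\Delta W_{w_s,\Delta}^\top b^s_{u'-\Delta}.
$$

As in A.2, the fields $g^s$ are centered Gaussian, independent of $z$, and independent across $s$. Each backward step multiplies their spatial covariance entrywise by $\kappa'(C_{ss})$ and averages over shifts. Their covariances thus stay nonnegative, and their variances stay $N^{-2}$.

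The product $W_{w_s,\Delta}^\top b^s_{u'}$ enters $g^{s-1}_{u'+\Delta}$ with coefficient $|\mathcal K|^{-1/2}$. The induction of Lemma 1 therefore gives

$$
\delta^t_u=\xi^t_u+\sum_sY^{ts}_u,
\qquad
Y^{ts}_u=\sum_{u'}R_{ts}(u,u')\,b^s_{u'},
$$

where $u'$ runs over the training image, $\xi^t_u$ is centered and independent of $(z,g)$, and

$$
R_{ts}=C_{ts}+\chi_{ts}\,\mathcal A\big(\kappa'(C_{t-1,s-1})\odot R_{t-1,s-1}\big).
$$

The entries of $R_{ts}$ equal $r_{\lambda(t,s)}$ for $t\ne s$, and lie in $[r_{t-1},t]$ for $t=s$.

Both $\mathbb E(Y^{ts}_u)^2$ and $\mathbb E(d^t_uY^{ts}_u)^2$ are at most $2\lambda(t,s)^2$, by the triangle inequality. For a lower bound, expand the squares. Every term is nonnegative, and $\mathbb E[(d^t_u)^2(d^s_{u'})^2]\ge1$ because the forward correlations are nonnegative. Keeping the $N$ diagonal terms bounds both quantities below by $c\lambda(t,s)^2/N$, except possibly when $t=s=1$.

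By rule 3 and circular padding, the spatial average of $\operatorname{Var}\xi^t_u$ equals that of $\mathbb E(d^{t-1}_u\delta^{t-1}_u)^2$. Consequently,

$$
\frac{S_\ell}{\eta^2}=\frac1N\sum_u\sum_s\Big[\mathbb E(Y^{\ell s}_u)^2+\sum_{t<\ell}\mathbb E(d^t_uY^{ts}_u)^2\Big],
$$

with $u$ in the evaluation image. Average over $\ell$. For $L\ge2$, the omitted $(1,1)$ term of $\mathcal R(w)$ is smaller than its $(2,2)$ term, so it affects only $c$. ∎

## Appendix D. Proof of the Scaling Law for ResNets

We use the discrete Grönwall inequality together with $\beta^2\sum_im_i=1$. In this appendix, $K(i,j)=\mathbb E[a^ia^j]$ and $\Gamma(i,j)=\mathbb E[d^id^j]\in[0,1]$.

**Forward pass.** The $z^t$ are jointly Gaussian, with

$$
\mathbb E[z^tz^s]=1+\beta^2\sum_{i\le t,\,j\le s}\chi_{ij}K(i-1,j-1)\ge1 .
$$

Since $K(i,j)\le\frac12\mathbb E[(z^i)^2+(z^j)^2]$,

$$
\mathbb E(z^t)^2\le1+\beta^2\sum_{i\le t}m_i\,\mathbb E(z^{i-1})^2 .
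$$

Thus $\mathbb E(z^t)^2\le3$. Also $K(i,j)=\frac12\mathbb E[z^iz^j+|z^iz^j|]\ge1$. Hence $1\le K\le3$.

**Backward pass.** Here $b^L=d^Lv$, $g^{s-1}=W_{w_s}^\top b^s$, and $b^{s-1}=b^s+\beta d^{s-1}g^{s-1}$. The response terms vanish as in A.2, so

$$
\mathbb E[b^tb^s]=1+\beta^2\sum_{i>t,\,j>s}\chi_{ij}\Gamma(i-1,j-1)\,\mathbb E[b^ib^j].
$$

Downward induction and the same Grönwall estimate give $1\le\mathbb E[b^tb^s]\le3$.

**Update.** The normalized change satisfies

$$
\delta^t=\delta^{t-1}+\beta W_{w_t}(d^{t-1}\delta^{t-1})+\sum_s\chi_{ts}K(t-1,s-1)\,b^s .
$$

We have $\partial b^j/\partial g^{s-1}=\beta d^{s-1}\mathbf 1\{j<s\}$. The induction of Lemma 1 now gives

$$
\delta^t=\beta\sum_{i\le t}\xi^i+\sum_{i\le t}\sum_sR(i,s)\,b^s,
\tag{10}
$$

where the centered Gaussian family $\xi$ is independent of $(z,g,v)$, and

$$
R(t,s)=\chi_{ts}\Big[K(t-1,s-1)+\beta^2\Gamma(t-1,s-1)\sum_{i<t,\,j<s}R(i,j)\Big]\ge\chi_{ts}.
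$$

Let $T_t=\sum_{i\le t}\sum_sR(i,s)$. Then $T_t\ge P_t$ and $T_t\le T_{t-1}+m_t(3+\beta^2T_{t-1})$, so $T_t\le9P_t$.

The second term of (10) has second moment between $T_t^2$ and $3T_t^2$. By rule 3, the first has variance

$$
\beta^2\sum_{i,j\le t}\chi_{ij}\,\mathbb E[d^{i-1}\delta^{i-1}d^{j-1}\delta^{j-1}]
\le2\beta^2\sum_{i\le t}m_i\,\mathbb E(\delta^{i-1})^2 .
$$

Grönwall's inequality gives $P_t^2\le\mathbb E(\delta^t)^2\le243\exp(2)P_t^2$. Averaging over $t$ proves Proposition 5. ∎

## Appendix E. Proofs for the Extremal Patterns

### E.1 Loops

For $w=(1\cdots p)^m$, the unordered pairs of distinct positions carrying the same letter are $\{i,i+jp\}$, with $1\le j<m$ and $1\le i\le L-jp$. Their common history is $i$. By (8),

$$
\mathcal E_{\rm SGD}=\mathcal E_0+\frac2L\sum_{j=1}^{m-1}\sum_{i=1}^{L-jp}\big[1+\gamma_i(2L-2i-jp)\big]r_i^2 .
$$

Put $\zeta=1-j/m$. By Lemma 2, the contribution of a given $j$ is

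$$
\frac{L^3}8\int_0^\zeta(1+\zeta-2x)x^2\,dx+o(L^3)
=\frac{L^3}8\Big(\frac{\zeta^3}3-\frac{\zeta^4}6\Big)+o(L^3),
$$

uniformly in $j$. The power sums are

$$
\sum_j\zeta^3=\frac m4-\frac12+\frac1{4m},
\qquad
\sum_j\zeta^4=\frac m5-\frac12+\frac1{3m}-\frac1{30m^3}.
$$

Adding $\mathcal E_0\sim L^3/6$ gives $\mathcal E_{\rm SGD}=\Phi(m)L^3+o(mL^3)$. Since $\Phi(m)\ge m/160$, the relative error tends to zero uniformly.

For Muon, each eigenvalue $x\in[0,m]$ of $C$ satisfies $(\sqrt x-x/\sqrt m)^2\le x-x^2/m$. Therefore

$$
\Big\|C^{1/2}-\frac C{\sqrt m}\Big\|_F^2
\le\frac1m\sum_{t,s}\chi_{ts}\big(1-C(t,s)^2\big)
\le2\sum_{i\ge1}(1-\rho_i^2)=O(1).
$$

By (3) and (4), $\sqrt{\mathcal E}$ is a seminorm in $H$. By (7) and (9), it is at most $\sqrt2\,L\|H\|_F$. Hence

$$
\sqrt{\mathcal E_{\rm Muon}}=\sqrt{\mathcal E_{\rm SGD}/m}+O(L).
$$

The main term has order $L^{3/2}$, which proves row (a).

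### E.2 An upper bound on the Muon budget

Let $H=C^{1/2}$ and $h_t=H(t,t)\le1$. Split the pairs with $w_t=w_s$ into maximal diagonal segments $(t,s),(t+1,s+1),\dots$. Let $\Lambda(t,s)$ be the length of the segment containing $(t,s)$, and set it to zero if $w_t\ne w_s$.

**Lemma 4.** *For every word,*

$$
\mathcal E_{\rm Muon}\le2\Big(\max_t\sum_s\Lambda(t,s)^2\Big)\sum_th_t^2\le16\,e(w)L^2\sum_th_t^2 .
$$

**Proof.** The matrix $R$ vanishes off the segments. On a segment of length $\Lambda$, (3) and Cauchy–Schwarz give $\sum R^2\le\Lambda^2\sum H^2$. Positive semidefiniteness gives $H(t,s)^2\le(h_t^2+h_s^2)/2$. The first bound follows from (7) and the symmetry of $\Lambda$.

For the second, $\Lambda(t,s)$ is at most $\lambda(t,s)$ plus the corresponding common history in the reversed word. Lemma 3, applied to both words, gives $\sum_s\Lambda(t,s)^2\le4e(w)L(L+1)\le8e(w)L^2$. ∎

**Lemma 5.** *We have $h_t=\frac2\pi\int_0^\infty F_t(x)\,dx$, where $F_t(x)=[C(C+x^2I)^{-1}](t,t)$. There is an absolute constant $A$ such that, for $1\le k\le t$,*

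$$
F_t(x)\le\min\Big\{1,\ \frac1{x^2},\ \frac A{(kx)^2}+\frac1{N_k(t)}\Big\}.
$$

**Proof.** Diagonalizing $C$ gives the integral formula. It also gives the standard ridge regression identity

$$
x^2F_t(x)=\min_{\nu\in\mathbb R^L}\big\{(\mathbf 1_t-\nu)^\top C(\mathbf 1_t-\nu)+x^2\|\nu\|^2\big\},
$$

where $\mathbf 1_t$ is the $t$-th basis vector. The choices $\nu=\mathbf 1_t$ and $\nu=0$ give the first two bounds.

For the third, take $\nu$ to be the uniform probability vector on $\{s:\lambda(t,s)\ge k\}$. By convexity, the first term is at most $2(1-\rho_k)\le A/k^2$. The second equals $x^2/N_k(t)$. ∎

**Lemma 6.** *If a word of length $m$ satisfies $N_k(t)\ge cm/k$ for all $k\le t$, then $h_t=O(t^{-1}+m^{-1/2})$. In particular, $\sum_th_t^2=O(1)$ and $\sum_th_t=O(\sqrt m)$.*

**Proof.** For $x\le\sqrt m$, apply Lemma 5 with $k=\min\{t,\lceil(m/x^2)^{1/3}\rceil\}$. This gives

$$
F_t(x)\le\min\{1,A/(tx)^2\}+O\big((mx)^{-2/3}\big).
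$$

Over this range, the two terms integrate to $O(1/t)$ and $O(m^{-1/2})$. The remaining integral is at most $\int_{\sqrt m}^\infty x^{-2}dx=m^{-1/2}$. ∎

### E.3 Thue–Morse words

We use two facts about the infinite Thue–Morse word.

- A factor with period $q$ has length at most $2q$ (Thue, 1912).
- There is an integer $K_0$ such that every factor of length $k$ occurs in every factor of length $K_0k$. This is linear recurrence, which holds for fixed points of primitive substitutions (see Durand et al., 1999).

In a prefix of length $m$, the second fact gives

$$
N_k(t)\ge\max\{1,\lfloor m/(K_0k)\rfloor\}\ge m/(2K_0k),
$$

so Lemma 6 applies.

Now concatenate $p$ such prefixes on disjoint alphabets. A factor longer than one of its periods cannot cross a boundary between copies, so $e(w)\le2$. Proposition 2 gives the SGD rate.

The matrix $C$ is a direct sum of $p$ copies of the single-prefix matrix. Thus $\sum_th_t^2=O(p)$, and Lemma 4 gives $\mathcal E_{\rm Muon}=O(L^3/m)$. Proposition 3 supplies the matching lower bound, since $m(w)\le m$. This proves row (b).

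### E.4 In-place repetition

Row (a) covers $p=1$, so let $p\ge2$. The off-diagonal part of $R$ consists of $p$ copies of the off-diagonal part for the word $1^m$. Let $X_m$ be the sum of squares in one copy. The first $\lfloor p/2\rfloor$ copies have weights at least $1/2$ by (7). The off-diagonal contribution to $\mathcal E$ is therefore $\Theta(pX_m)$.

For SGD, (8) gives $X_m=\Theta(m^4)$ when $m\ge2$, and $X_1=0$. The diagonal contributes $\Theta(L^3)$. The total is $\Theta(L^3+Lm^3)$.

For Muon, Lemma 6 applies to $1^m$ because $N_k(t)=m-k+1\ge m/k$. Together with B.3, it gives $t/\sqrt m\le R(t,t)\le O(L/\sqrt m)$. The diagonal thus contributes $\Theta(L^3/m)$.

By (9), $X_m\le m^3$. For the word $1^m$, row (a) gives a total budget $\Theta(m^3)$, of which the diagonal contributes only $O(m^2)$. Hence $X_m=\Theta(m^3)$ for large $m$. For bounded $m$ the diagonal dominates. The total is $\Theta(L^3/m+Lm^2)$, which proves row (c).

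### E.5 Random binary words

Fix $s<t$. The event $\lambda(t,s)\ge k$ requires each of $k$ letters to equal a specified earlier letter. Revealing the letters in order bounds its probability by $2^{-k}$. A union bound shows that $\lambda_*\le3\log_2L$ with probability at least $1-1/L$. Fix any binary word with this property.

For SGD, (8) gives $\mathcal E=\mathcal E_0+O(L^2\log^2L)\sim L^3/6$.

For Muon, (5), Lemma 2, and the spectral theorem give $h_t\ge c/\log L$. By (9), $\mathcal E\ge c^2\mathcal E_0/\log^2L$.

For the upper bound, let $k=\lfloor\frac12\log_2L\rfloor$. There are at most $\sqrt L$ binary factors of length $k$. Hence all but $k+L^{3/4}$ positions satisfy $t\ge k$ and $N_k(t)\ge L^{1/4}$. At such a position, splitting the integral of Lemma 5 at $\sqrt{N_k(t)}$ gives

$$
h_t=O\big(k^{-1}+N_k(t)^{-1/2}\big)=O(1/\log L).
$$

At the other positions $h_t\le1$, so $\sum_th_t^2=O(L/\log^2L)$. Finally, $\Lambda(t,s)\le\lambda_*$ for $t\ne s$, so $\sum_s\Lambda(t,s)^2=O(L^2)$. The first bound of Lemma 4 gives $\mathcal E=O(L^3/\log^2L)$. This proves row (d) and completes the proof of Proposition 6. ∎
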